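# Illusory communities in individual-centered views of a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual who knows a social network only up to path length $L$ can often assign every member to a community. Existing guarantees assume a model for the whole network, such as the stochastic block model (SBM), and no individual can check that assumption. We drop it, and suppose only that each individual's partial adjacency matrix fits some SBM, with a residual as small in spectral norm as a true SBM would give. Must the individuals have found the same communities? For $n$ nodes, degrees of order $d$ and every $L\ge2$, the answer changes at $d\asymp n^{2/(2L-1)}$, well above the degree $n^{1/L}$ at which a view determines its fit. Above the threshold, the fitted partitions agree and describe the whole network. Below it, we construct networks with no communities in which everyone sees two clear communities, and any two individuals see uncorrelated ones. For $L=2$, such networks exist at edge densities from $n^{-1/2}$ to order $n^{-1/3}$. We also give a stronger local check that forces agreement as soon as $d^L\gg n\log n$.

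**Keywords:** community detection, partial information, pseudorandom graphs, agreement testing

## 1. Introduction

Statistical guarantees for network analysis usually begin with a model for the entire graph. An analyst who holds the graph can test that model. A member of the network sees only a small part of it and cannot. In this paper we ask when the checks that individuals can perform add up to a statement about the network.

We use the framework of Han, Wang, Yang and Tong (2024), in which an individual with *knowledge depth* $L$ sees all paths of length at most $L$ that start from them. For $L=2$ and an SBM with edge density $p\gg n^{-1/2}$, those authors show that the partial adjacency matrix is a low-rank signal plus a residual of norm $O(\sqrt{np})$. From this they derive a spectral algorithm that labels all $n$ nodes with error rate $O(1/(np^2))$. The residual bound involves only what the individual sees, so anyone can verify it for their own fitted model. Suppose that everyone does so successfully. Every edge has then been inspected many times, and each person holds a partition of the whole network that explains their data. It is tempting to conclude that the partitions coincide and that the communities are real.

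The following example shows otherwise. Let $q\equiv1\pmod4$ be a large prime with Legendre symbol $\chi$. Take the $n=q^3$ triples modulo $q$ as nodes, and give each node $v$ an independent random sign $y(v)$. Whenever $v-u=\alpha(1,t,t^2)$ with $\alpha\ne0$, join $u$ and $v$ with probability $0.3$ if $y(u)y(v)\chi(\alpha)=1$, and with probability $0.1$ otherwise. This network has no communities: only one of its eigenvalues is comparable to the degree. Yet the view of every individual $i$ fits an SBM with two equal communities and a within-to-between ratio of three to one. The algorithm of Han et al. returns, up to its usual error, the partition

$$v\longmapsto y(v)\,\chi(x_0x_2-x_1^2),\qquad x=v-i .$$

The partitions of any two individuals are asymptotically uncorrelated. The density here is of order $n^{-1/3}$, and we prove that no such example exists at a higher order of density.

Earlier work on local views has a different aim. Hu and Lau (2013) cluster a two-hop view. Chan and Li (2023) and Wang et al. (2025) estimate low-rank and latent space models from partial networks, assuming a global model. Preciado et al. (2012) extract spectral information from egonets, and Lerman et al. (2016) describe a "majority illusion" for node attributes. To our knowledge, the consistency of locally fitted communities with one another has not been studied without a global model.

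Our construction draws on three ideas from other fields. Dikstein and Dinur (2024) and Bafna and Minzer (2024) show that covering spaces obstruct local-to-global agreement on simplicial complexes, and our example also comes from a double cover. The cover is the Maslov-index cover of Moorhouse and Williford (2016), which we restrict to Hankel matrices. The underlying Cayley graph is a relative of the pseudorandom graphs without short odd cycles of Alon (1994), Alon and Kahale (1998) and Kopparty (2011). The exponent $2/(2L-1)$ also governs cycles of length $2L-1$ in optimally pseudorandom graphs (Krivelevich and Sudakov, 2006).

We obtain three results, each for every depth $L\ge2$.

- If $d\gg n^{2/(2L-1)}$, then in any network the fits that pass the local spectral check agree, provided almost everyone has such a fit. If everyone has one, the network is spectrally close to a block model on the common partition (Theorem 1).
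- If $\log n\ll d\le\frac12n^{2/(2L-1)}$, both conclusions can fail, for any number of communities. With two communities the disagreement is the largest possible for every pair of individuals (Theorem 2).
- A stronger local check forces agreement when $d^L\gg n\log n$. In that range, views that match an SBM in distribution, and not only in spectral norm, must agree (Theorem 3).

Section 2 defines the local check and Section 3 states the main results. Section 4 discusses open problems. Proofs are collected in the Appendix.

## 2. Setup and preliminary results

### 2.1 Notations

Let $G$ be a simple graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $A$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_k$ for the $k$-th singular value. The entrywise product is $\circ$, the all-ones matrix is $J$, the standard basis vectors are $e_v$, and $1_X$ is the indicator vector of a set $X$.

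The integers $K,L\ge2$ are fixed. The density parameter $p=p_n$ is common to all individuals, and we put

$$d=np,\qquad m=d^{L-1},\qquad \varepsilon^2=\frac{n}{d^{L}},\qquad \delta^2=\frac{n^2}{d^{2L-1}} .$$

We always assume $d\ge1$ and $m\le n$, so that $\varepsilon\le\delta$. When $L=2$, $\varepsilon^2=1/(np^2)$ and $\delta^2=1/(np^3)$. Positive constants $c,C$ may change between occurrences. They depend only on $K$, $L$ and the fixed parameters of the statement concerned.

The distance between two labelings $z,z':[n]\to[K]$ is

$$D(z,z')=\min_{\pi}\frac1n\big|\{v:z(v)\ne\pi(z'(v))\}\big| ,$$

where $\pi$ ranges over permutations of $[K]$. It satisfies the triangle inequality.

### 2.2 The partial adjacency matrix and accepted fits

Let $U_i$ be the set of nodes within distance $L-1$ of individual $i$, and let $S_i=\mathrm{diag}(1_{U_i})$. Individual $i$ sees exactly the edges with an endpoint in $U_i$. The partial adjacency matrix is therefore

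$$B_i=S_iA+AS_i-S_iAS_i .$$

A *fit* is a labeling $z$ together with a symmetric $K\times K$ matrix $Q$. Its block matrix is $\Theta=(Q(z(u),z(v)))_{u,v}$, and it describes the SBM with independent edges of probabilities $p\Theta(u,v)$ for $u<v$. The signal term of the fit, as seen by $i$, is

$$B_{E,i}=p\,(S_i\Theta+\Theta S_i-S_i\Theta S_i).$$

With $E=A-p\Theta$ we have $B_i-B_{E,i}=S_iE+(I-S_i)ES_i$. Hence

$$\|S_i(A-p\Theta)\|\le\|B_i-B_{E,i}\|\le\sqrt2\,\|S_i(A-p\Theta)\| . \tag{1}$$

Fix a tolerance $\tau\ge1$.

**Condition 1.** The entries of $Q$ lie in $[1/\tau,1]$, $\sigma_K(Q)\ge1/\tau$, and each community of $z$ has at least $n/\tau$ members.

**Condition 2.** Each member of $U_i$ has degree at least $d/\tau$, and each community of $z$ has at least $m/\tau$ members in $U_i$.

**Condition 3.** $\|B_i-B_{E,i}\|\le\tau\sqrt d$.

**Definition 1.** Individual $i$ *accepts* the fit $(z,Q)$ if Conditions 1–3 hold.

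**Remark 1.** Acceptance depends on $G$ only through $B_i$. For $L=2$, the three conditions correspond to Condition 4, Lemma 2 and Lemma 3 of Han et al. (2024). In particular, Condition 2 makes their centrality measure $\lambda_{\min}$, computed from the fit, at least of order $p$.

### 2.3 Basic properties of accepted fits

Genuine block models pass the check.

**Lemma 1.** *Let $G$ be drawn from an SBM whose parameters $(z,Q)$ satisfy Condition 1 with constant $\tau_0$, and let $d\gg\log n$. There is $\tau=\tau(K,L,\tau_0)$ such that every individual accepts $(z,Q)$ with probability tending to 1, uniformly in $(z,Q)$. Condition 3 holds with $5$ in place of $\tau$.*

Once $d^L\gg n$, an individual has essentially no choice about what to accept.

**Lemma 2.** *Let $G$ be any graph, and suppose that $i$ accepts $(z,Q)$.*

*(i) If $i$ also accepts $(z',Q')$, then $D(z,z')\le C\varepsilon^2$.*

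*(ii) Let $L=2$ and $n^{-1/2}\ll p\ll1$. Let $\hat z_i$ be the output of Algorithm 2 of Han et al. (2024), with its $k$-means step solved exactly. Then $D(\hat z_i,z)\le C(\varepsilon^2+p)$ for large $n$.*

That algorithm takes the $2K$ leading eigenvectors of $B_i$ and clusters their rows separately over the neighbors and the non-neighbors of $i$. It then pairs the two sets of $K$ clusters.

## 3. Agreement of communities under partial information

### 3.1 Agreement above the threshold

Two individuals $i$ and $j$ both see the block of $A$ indexed by $U_i\times U_j$. This block is typically a vanishing part of either view. The next lemma shows that consistency on these blocks forces consistency on the whole node set.

**Lemma 3.** *Let $\mathcal A$ be a set of at least $(1-\gamma)n$ individuals, each accepting a fit $(z_i,Q_i)$ with block matrix $\Theta_i$. Suppose that*

$$\|S_i(\Theta_i-\Theta_j)S_j\|_F^2\le\beta m^2\qquad\text{for all }i,j\in\mathcal A. \tag{2}$$

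*Then $n^{-2}\sum_{i,j\in\mathcal A}D(z_i,z_j)\le C(\beta+\gamma+\varepsilon^2)$.*

On a shared block, the signal has norm of order $pm$ and the permitted residual has norm of order $\sqrt d$. The ratio of residual to signal is $\delta$, which leads to our first theorem.

**Theorem 1.** *Let $G$ be any graph. Let $\mathcal A$ be a set of at least $(1-\gamma)n$ individuals, each accepting a fit $(z_i,Q_i)$.*

*(i) The fits satisfy*

$$\frac1{n^2}\sum_{i,j\in\mathcal A}D(z_i,z_j)\le C\left(\frac{n^2}{d^{2L-1}}+\gamma\right).$$

*(ii) If $\mathcal A=[n]$, there is an individual $o$ with $n^{-1}\sum_iD(z_i,z_o)\le C\delta^2$. Let $\bar A$ be obtained by averaging $A$ over the $K^2$ blocks of $z_o$. Then $\|A-\bar A\|\le C\delta d$, and $\sigma_K(\bar A)\ge cd$ whenever $\delta\le c$.*

The theorem is deterministic, and different individuals may fit different matrices $Q_i$.

### 3.2 Illusory communities below the threshold

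Let $q>2L$ be a prime with $q\equiv1\pmod4$, and let $\chi$ be its Legendre symbol. Put $\Gamma=\mathbb F_q^{2L-1}$, with coordinates $x_0,\dots,x_{2L-2}$, and

$$N=|\Gamma|,\qquad g(t)=(1,t,\dots,t^{2L-2})\quad(t\in\mathbb F_q).$$

The *host graph* on $\Gamma$ joins $u$ and $v$ when $v-u=\alpha g(t)$ with $\alpha\ne0$. Such an edge has *direction* $t$ and *sign* $s(u,v)=\chi(\alpha)$. The sign is symmetric because $\chi(-1)=1$. Let $H$ and $H^s$ be the adjacency and signed adjacency matrices. Let $p_0=q(q-1)/N$, and let $R$ be the ball of radius $L-1$ around $0$.

**Lemma 4.** *We have $\|H-p_0J\|\le2Lq$ and $\|H^s\|\le q^{3/2}$. Moreover, there is $\phi:\Gamma\to\{\pm1\}$ with the following properties.*

*(i) The host edges $xx'$ with $x\in R$ and $s(x,x')\ne\phi(x)\phi(x')$ form a graph of maximum degree at most $Lq$.*

*(ii) For every $w\ne0$, $\big|\sum_{x\in\Gamma}\phi(x)\phi(x+w)\big|\le4LN/q$.*

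The host degree is about $q^2$, so the bound on $H^s$ says that no partition explains the signs globally. By (i) and translation invariance, the partition $\phi(\cdot-i)$ explains them within the view of $i$, up to an error of norm $O(q)$. By (ii), these partitions are nearly orthogonal.

**Remark 2.** Identify $x$ with the Hankel matrix $(x_{a+b})_{0\le a,b<L}$. The host is then a subgraph of a symplectic dual polar graph, and (i) is a form of the fact that the Maslov sign is multiplicative along geodesics (Moorhouse and Williford, 2016, Lemma 4.5). We use Hankel matrices because they keep the host optimally pseudorandom at every depth. The Appendix proves Lemma 4 directly.

We turn the signs into edge probabilities. Let $Q$ be a fixed invertible symmetric matrix with entries in $(0,1]$. Suppose that $Q$ is invariant under an involution $\iota$ of $[K]$ that moves $K_0>0$ labels. Every planted partition model has this symmetry. Write $1*k=k$ and $(-1)*k=\iota(k)$. Give the nodes independent uniform labels $y(v)\in[K]$, and keep each host edge $uv$ independently with probability

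$$\rho\,Q\big(y(u),\,s(u,v)*y(v)\big),\qquad\rho=p/p_0 . \tag{3}$$

The invariance of $Q$ makes (3) symmetric in $u$ and $v$. The labeling perceived by $i$ is

$$z_i(v)=\phi(v-i)*y(v). \tag{4}$$

**Theorem 2.** *For $Q$ and $\iota$ as above, there is a tolerance $\tau=\tau(Q,L)$ with the following property. If $\log n\ll d\le\frac12n^{2/(2L-1)}$, then for all large $n$ there are a graph on $n$ nodes and labelings $z_1,\dots,z_n$ such that:*

*(i) every individual $i$ accepts $(z_i,Q)$, and each community of $z_i$ has $(1+o(1))n/K$ members;*

*(ii) $D(z_i,z_j)=K_0/(2K)+o(1)$, uniformly over all $i\ne j$;*

*(iii) $A$ is within $o(d)$ in spectral norm of a matrix of rank at most $K-K_0/2$, which for $K=2$ is a multiple of $J$.*

*If $d\ll n^{2/(2L-1)}$, Condition 3 holds with the same constant $5$ as in Lemma 1.*

**Corollary 1.** *Let $L=K=2$, $Q_{11}=Q_{22}\ne Q_{12}$ and $n^{-1/2}\ll p\le\frac12n^{-1/3}$. There are graphs with*

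$$\big\|A-\tfrac12(Q_{11}+Q_{12})\,pJ\big\|=o(np)$$

*in which every individual $i$ accepts a fit $(z_i,Q)$, and the outputs of the algorithm of Han et al. satisfy*

$$D(\hat z_i,z_i)=O\Big(\frac1{np^2}\Big)\ \text{ for all }i,\qquad D(\hat z_i,\hat z_j)=\frac12-o(1)\ \text{ for all }i\ne j .$$

**Remark 3.** (i) These networks are not SBMs, so there is no conflict with the consistency theorem of Han et al.

(ii) Theorems 1 and 2 locate the threshold up to a constant factor. It has a form that does not mention $L$. An individual sees a fraction of order $m/n$ of the edges. A fraction much larger than $1/d$ determines their fit, whereas the spectral check needs a fraction of order at least $1/\sqrt d$ to force agreement.

### 3.3 Extension to a stronger check

Individual $i$ does not know the sets $U_j$, but can test the fit against every set of comparable size.

**Condition 4.** For all $X\subseteq U_i$ and $Y\subseteq[n]$ with at most $m$ elements each,

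$$\big|1_X^\top(A-p\Theta)1_Y\big|\le\kappa\,pm^2 .$$

This condition also depends on $G$ only through $B_i$, although checking it directly requires an exhaustive search.

**Theorem 3.** *(i) In the setting of Lemma 1, let $d^L\gg n\log n$. With probability tending to 1, uniformly in $(z,Q)$, the true parameters satisfy Condition 4 for every $i$ with $\kappa=10\varepsilon\sqrt{\log n}$.*

*(ii) In the setting of Theorem 1, suppose that the fits also satisfy Condition 4. Then*

$$\frac1{n^2}\sum_{i,j\in\mathcal A}D(z_i,z_j)\le C(\kappa+\varepsilon^2+\gamma).$$

**Corollary 2.** *Let $d^L\gg n\log n$, and let $G$ be any random graph. Suppose that the law of each $B_i$ is within total variation distance $\omega_i$ of its law under a mixture of the SBMs in Lemma 1, where the mixture may depend on $i$. Suppose also that $n^{-1}\sum_i\omega_i\to0$, and take $\tau$ from Lemma 1. Then, with probability tending to 1, all but $o(n)$ individuals accept a fit, and every choice of accepted fits has average pairwise distance $o(1)$.*

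## 4. Discussion

A small spectral residual is a standard sign that a block model fits (Lei, 2016). We have shown that in the range $n^{1/L}\ll d\le\frac12n^{2/(2L-1)}$, this evidence can mislead every member of a network at once. Each person's answer is essentially unique, and the answers can still be unrelated. In the networks of Theorem 2, any two individuals would discover the problem by comparing their partitions.

Four questions remain open.

1. Theorem 2 needs an involutive symmetry of $Q$. Is the threshold lower when everyone fits the same matrix $Q$ and it has no symmetry?
2. Our networks are built to pass Conditions 1–3, and other local statistics may expose them. Does some check that runs in polynomial time force agreement down to $d=n^{1/L+o(1)}$?
3. Is the logarithm in Corollary 2 necessary?
4. Above the threshold, can the rate $\delta^2$ in Theorem 1 be improved to the model-based rate $\varepsilon^2$?

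## Appendix A. Proofs of the results in Section 2

### A.1 Two auxiliary lemmas

**Lemma 5.** *Suppose that each $i\in\mathcal A$ has a fit with entries in $[0,1]$ that satisfies Condition 3. Put $C_0=(\tau+1)^2$.*

*(i) For $i\in\mathcal A$, the members of $U_i$ have degree at most $C_0d$. Also $|U_i|\le Cm$ and $\|A^{L-1}e_i\|^2\le Cm$.*

*(ii) For $r\le L-1$, at most $(C_0d)^r$ walks of length $r$ start in $\mathcal A$ and end at a given node. In particular, $\nu(v):=|U_v\cap\mathcal A|\le Cm$ for every node $v$.*

*Proof.* If $x$ is supported on $U_i$, then (1) gives

$$\|Ax-p\Theta x\|\le\tau\sqrt d\,\|x\|,\qquad\text{and so}\qquad\|Ax\|\le\tau\sqrt d\,\|x\|+p\sqrt n\,\|x\|_1 . \tag{5}$$

Take $x=e_u$ and use $p\sqrt n\le\sqrt d$. This gives the degree bound, and hence the bound on $|U_i|$.

For $r\le L-2$, the vector $x_r=A^re_i$ is supported on $U_i$ and has $\|x_r\|_1\le(C_0d)^r$. Since $d^{r+1}\le n$, (5) yields

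$$\|x_{r+1}\|\le\tau\sqrt d\,\|x_r\|+C_0^r\,d^{(r+1)/2}.$$

Induction completes (i).

Every node on a walk in (ii) has degree at most $C_0d$, by (i). Counting these walks backwards from their common endpoint proves (ii). ∎

The next lemma is the usual rounding step of spectral clustering; compare Lei and Rinaldo (2015).

**Lemma 6.** *Let $z,z'$ be $K$-labelings of a set of at most $n$ points, with each class of $z$ of size at least $\theta n$. Let $\xi_1,\dots,\xi_K$ be vectors at mutual distance at least $r$, and let $F$ be a vector-valued function that is constant on the classes of $z'$. After relabeling, $z$ and $z'$ differ on at most*

$$\frac4{\theta r^2}\sum_v\|F(v)-\xi_{z(v)}\|^2$$

*points.*

*Proof.* Call $v$ bad if $\|F(v)-\xi_{z(v)}\|\ge r/2$, and good otherwise. The number $b$ of bad points is at most $4r^{-2}\sum_v\|F(v)-\xi_{z(v)}\|^2$. If $b\ge\theta n$, the claim is trivial.

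Otherwise each class of $z$ contains a good point. Good points in the same class of $z'$ have the same $z$-label. Since $z'$ has only $K$ classes, the two partitions coincide on the good points. ∎

We will use the following consequence. Let $(z,Q)$ satisfy Condition 1, let $(z',Q')$ be any fit, and choose nodes $u_k$ with $z(u_k)=k$. Take for $\xi_l$ the columns of $Q$, which are at mutual distance at least $\sqrt2/\tau$, and put $F(v)=(\Theta'(u_k,v))_k$. Lemma 6 gives

$$D(z,z')\le\frac Cn\sum_{k=1}^K\|\Theta(u_k,\cdot)-\Theta'(u_k,\cdot)\|^2 . \tag{6}$$

### A.2 Proof of Lemma 1

By Lemma 7 below, $\|A-\mathbb EA\|\le3\sqrt d$ with probability tending to 1. Also $\|\mathbb EA-p\Theta\|\le1$, because these matrices differ only on the diagonal. By (1), Condition 3 holds for every $i$ with constant $5$.

By the Chernoff bound and a union bound, with probability tending to 1 every node has at least $d/(2\tau_0^2)$ neighbors in every community. Thus at least $cm$ walks of length $L-1$ from $i$ end in community $k$. Their endpoints lie in $U_i$. The Cauchy–Schwarz inequality and Lemma 5(i), applied with constant $5$, give

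$$|U_i\cap z^{-1}(k)|\ge\frac{(cm)^2}{\|A^{L-1}e_i\|^2}\ge c'm .$$

Conditions 1–3 therefore hold for a large enough $\tau$. ∎

### A.3 Proof of Lemma 2

(i) The matrix $S_i(\Theta-\Theta')$ has rank at most $2K$ and, by (1), norm at most $2\tau\sqrt d/p$. Its squared Frobenius norm is thus at most $Cd/p^2$. Each community of $z$ has at least $m/\tau$ members in $U_i$. Among those in community $k$, let $u_k$ index the row of smallest norm. By (6),

$$D(z,z')\le\frac{Cd}{p^2mn}=C\varepsilon^2 .$$

(ii) Let $U=U_i\setminus\{i\}$, and define $B_E'$ as $B_{E,i}$ with $U$ in place of $U_i$. This changes only row and column $i$, by at most $p$ per entry. Hence $\|B_i-B_E'\|\le C\sqrt d$.

Intersect the communities with $U$ and with its complement. This gives $K$ cells of size between $cd$ and $Cd$, and $K$ cells of size at least $cn$. The matrix $B_E'$ vanishes on vectors orthogonal to the indicators of these cells. In the basis of normalized indicators it is

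$$\begin{pmatrix}X&Y\\Y^\top&0\end{pmatrix},\qquad\|X\|\le Cpd,\qquad\sigma_K(Y)\ge cp\sqrt{dn}.$$

Since $d=o(n)$, it has rank $2K$ and $\sigma_{2K}(B_E')\ge c\sqrt d/\varepsilon$.

Let $W$ hold the $2K$ leading eigenvectors of $B_i$. By Lemma 8, $\|W-W_0\|_F\le C\varepsilon$ for some orthonormal basis $W_0$ of the span of the indicators. The rows of $W_0$ are constant on cells. Rows from different cells are orthogonal and have norm at least $n^{-1/2}$.

Outside $U$, the matrix $W_0$ has $K$ distinct rows, so it is feasible for $k$-means. On these rows, the optimal centroid matrix is therefore within $2\|W-W_0\|_F$ of $W_0$. Lemma 6 with $r=n^{-1/2}$ shows that at most $C\varepsilon^2n$ nodes outside $U$ are misclustered. The remaining steps of the algorithm only assign the at most $Cpn$ nodes of $U$ to these $K$ clusters. ∎

## Appendix B. Proofs of the results in Section 3

### B.1 Proof of Lemma 3

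The quantity to be bounded is at most 1, so we may assume that $\gamma$ and $\varepsilon$ are below a small constant. Note that $v\in U_i$ if and only if $i\in U_v$. Thus $\nu(v)$ counts the individuals $i\in\mathcal A$ with $v\in U_i$.

*Step 1: removing exceptional individuals.* Let

$$\mathcal C=\{i\in\mathcal A:\ |U_i\setminus\mathcal A|\le m/(2\tau)\}.$$

By Lemma 5(ii),

$$\sum_{i\in\mathcal A}|U_i\setminus\mathcal A|=\sum_{v\notin\mathcal A}\nu(v)\le C\gamma nm .$$

So at most $C\gamma n$ nodes lie outside $\mathcal C$. For $i\in\mathcal C$, each set $X_{ik}=U_i\cap\mathcal A\cap z_i^{-1}(k)$ has size between $m/(2\tau)$ and $Cm$. In particular, $\nu(i)\ge m/(2\tau)$.

*Step 2: most pairs of balls intersect in every community.* Say that $i\in\mathcal C$ is *linked* to $j\in\mathcal A$ if

$$|X_{ik}\cap U_j|\ge c_1m^2/n\qquad\text{for all }k .$$

We show that, for a suitable $c_1>0$, every $i\in\mathcal C$ is linked to at least $3n/4$ individuals.

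Fix $i$ and $k$, and write $X=X_{ik}$. All entries of $p\Theta_i1_X$ are at least $pm/(2\tau^2)$. By (5), the set $Y$ of nodes with fewer than $pm/(4\tau^2)$ neighbors in $X$ satisfies

$$|Y|\le\frac{Cdm}{(pm)^2}=C\varepsilon^2n .$$

Each $j\in\mathcal A$ starts at least $(d/\tau)^{L-2}$ walks of length $L-2$. By Lemma 5(ii), at most $(C_0d)^{L-2}|Y|$ of all these walks end in $Y$. So for all but $C\varepsilon^2n$ individuals $j\in\mathcal A$, at least half of the walks from $j$ end outside $Y$. Extending those walks by one step gives

$$\sum_{u\in X}(A^{L-1})_{ju}\ge c\,d^{L-2}pm=c\,m^2/n . \tag{7}$$

Since $X\subseteq\mathcal A$, Lemma 5(i) gives

$$\sum_j\sum_{u\in X}(A^{L-1})_{ju}^2=\sum_{u\in X}\|A^{L-1}e_u\|^2\le Cm^2 .$$

By Markov's inequality, all but $n/(10K)$ individuals $j$ satisfy

$$\sum_{u\in X}(A^{L-1})_{ju}^2\le Cm^2/n . \tag{8}$$

Only nodes $u\in U_j$ contribute to (7). When (7) and (8) both hold, Cauchy–Schwarz gives $|X\cap U_j|\ge c_1m^2/n$. Over all $k$, we have excluded at most $(\gamma+CK\varepsilon^2+1/10)n\le n/4$ individuals.

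*Step 3: shared nodes have nearly equal fitted rows.* Define

$$Z_{ij}=\sum_{u\in U_i\cap U_j}\ \sum_{v\in[n]}\big(\Theta_i(u,v)-\Theta_j(u,v)\big)^2 .$$

There are $\sum_u\nu(u)^2\le Cnm^2$ triples $(i,j,u)$ with $i,j\in\mathcal A$ and $u\in U_i\cap U_j$. The terms with $v\notin\mathcal C$ therefore contribute at most $C\gamma n^2m^2$ to $\sum_{i,j\in\mathcal A}Z_{ij}$.

For $v\in\mathcal C$, compare both fits with that of a third individual $h$, and average over the $\nu(v)\ge m/(2\tau)$ choices of $h\in\mathcal A$ with $v\in U_h$:

$$\big(\Theta_i-\Theta_j\big)(u,v)^2\le\frac{4\tau}m\sum_{h\in\mathcal A:\,v\in U_h}\Big[\big(\Theta_i-\Theta_h\big)(u,v)^2+\big(\Theta_j-\Theta_h\big)(u,v)^2\Big].$$

Now sum over $i,j,u$ and $v\in\mathcal C$. In the first term, the sum over $j$ gives a factor $\nu(u)\le Cm$, and the second term is symmetric. The total is at most $C\sum_{i,h\in\mathcal A}\|S_i(\Theta_i-\Theta_h)S_h\|_F^2$. By (2),

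$$\sum_{i,j\in\mathcal A}Z_{ij}\le C(\beta+\gamma)n^2m^2 . \tag{9}$$

*Step 4: from rows to partitions.* Suppose that $i$ is linked to $j$. For each $k$, choose $u_k\in X_{ik}\cap U_j$ to minimize $\|\Theta_i(u_k,\cdot)-\Theta_j(u_k,\cdot)\|$. The squares of these $K$ norms sum to at most $nZ_{ij}/(c_1m^2)$. By (6), $D(z_i,z_j)\le CZ_{ij}/m^2$. Then (9) gives

$$\sum_{i\text{ linked to }j}D(z_i,z_j)\le C(\beta+\gamma)n^2 .$$

Any $i,i'\in\mathcal C$ are linked to at least $n/2$ common individuals $j$. Average the inequality $D(z_i,z_{i'})\le D(z_i,z_j)+D(z_{i'},z_j)$ over these $j$, and sum over $i,i'$. This yields

$$\sum_{i,i'\in\mathcal C}D(z_i,z_{i'})\le4\sum_{i\text{ linked to }j}D(z_i,z_j).$$

The pairs with a member outside $\mathcal C$ contribute at most $C\gamma n^2$. ∎

### B.2 Proof of Theorem 1

(i) By (1) and symmetry, both $S_i(A-p\Theta_i)S_j$ and $S_i(A-p\Theta_j)S_j$ have norm at most $\tau\sqrt d$. Their difference has rank at most $2K$. Hence

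$$\|S_i(\Theta_i-\Theta_j)S_j\|_F^2\le\frac{8K\tau^2d}{p^2}=8K\tau^2\delta^2m^2 .$$

Apply Lemma 3 and use $\varepsilon\le\delta$.

(ii) The individual $o$ exists by (i). Relabel each fit so that $z_i$ and $z_o$ differ on exactly $nD(z_i,z_o)$ nodes. Let $\Pi_i$ be the $n\times K$ membership matrix of $z_i$, and let $\mathcal P$ be the orthogonal projection onto the column space of $\Pi_o$. Then $\bar A=\mathcal PA\mathcal P$. Put

$$\Theta_i'=\Pi_iQ_i\Pi_o^\top,\qquad\eta_i=\|S_i(A-p\Theta_i')\| .$$

The matrices $\Theta_i$ and $\Theta_i'$ differ in at most $nD(z_i,z_o)$ columns. So $\eta_i^2\le C\big(d+p^2mnD(z_i,z_o)\big)$, and

$$\sum_i\eta_i^2\le Cmd^2(\varepsilon^2+\delta^2)\le Cmd^2\delta^2 .$$

The diagonal matrix $\sum_iS_i$ has entries $|U_v|$, which lie between $m/\tau$ and $Cm$.

Let $x$ be a unit vector with $\mathcal Px=0$. Then $\Theta_i'x=0$ for every $i$, so

$$\frac m\tau\|Ax\|^2\le\sum_i\|S_iAx\|^2\le\sum_i\eta_i^2 .$$

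Thus $\|A(I-\mathcal P)\|\le C\delta d$. The identity $A-\bar A=A(I-\mathcal P)+(I-\mathcal P)A\mathcal P$ gives $\|A-\bar A\|\le C\delta d$.

Now let $x$ be a unit vector with $\mathcal Px=x$. Conditions 1 and 2 give $\|S_i\Theta_i'x\|^2\ge mn/\tau^4$. Therefore

$$Cm\|Ax\|^2\ge\sum_i\|S_iAx\|^2\ge\sum_i\Big(\frac{p^2mn}{2\tau^4}-\eta_i^2\Big)\ge md^2\Big(\frac1{2\tau^4}-C\delta^2\Big).$$

For small $\delta$ this shows $\sigma_K(A)\ge cd$. Weyl's inequality transfers the bound to $\bar A$. ∎

### B.3 Proof of Lemma 4

*Eigenvalues.* The additive characters of $\Gamma$ diagonalize $H$ and $H^s$. Index them by polynomials $f$ over $\mathbb F_q$ of degree at most $2L-2$, and write $\psi(a)=\exp(2\pi\sqrt{-1}\,a/q)$. The eigenvalue of $H$ is

$$\sum_t\sum_{\alpha\ne0}\psi(\alpha f(t))=q\,|\{t:f(t)=0\}|-q .$$

The polynomial $f=0$ accounts for $p_0J$, and every other $f$ has at most $2L-2$ roots. The eigenvalue of $H^s$ is $\sum_t\sum_\alpha\chi(\alpha)\psi(\alpha f(t))$. Each inner sum is zero or a Gauss sum of modulus $\sqrt q$. This proves both norm bounds.

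*Definition of $\phi$.* A *representation* of $x$ is an expression $x=\sum_{t\in T}\alpha_tg(t)$ with all $\alpha_t\ne0$, and its length is $|T|$. The ball $R$ consists of the points with a representation of length at most $L-1$. Any $2L-1$ of the vectors $g(t)$ are linearly independent, by the Vandermonde determinant. So each $x\in R$ has exactly one representation of length at most $L$. Denote its index set by $T(x)$.

Let $\Delta(x)=\det(x_{a+b})_{0\le a,b<L}$. The Hankel matrix of $g(t)$ is the outer product of $(1,t,\dots,t^{L-1})$ with itself. Hence $\Delta$ vanishes on $R$, and a representation of length exactly $L$ gives

$$\Delta(x)=\prod_{t\in T}\alpha_t\prod_{\{t,t'\}\subseteq T,\ t\ne t'}(t-t')^2 . \tag{10}$$

Define $\phi(x)=\prod_{t\in T(x)}\chi(\alpha_t)$ on $R$, $\phi(x)=\chi(\Delta(x))$ when $\Delta(x)\ne0$, and $\phi(x)=1$ elsewhere. By (10), the formula $\phi(x)=\prod_{t\in T}\chi(\alpha_t)$ holds for every representation of length at most $L$.

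*Proof of (i).* Let $x\in R$ and $x'=x+\alpha g(t)$ with $\alpha\ne0$. If $t\notin T(x)$, appending $\alpha g(t)$ gives a representation of $x'$ of length at most $L$. Then $\phi(x')=\phi(x)s(x,x')$.

If $t\in T(x)$, then $x'\in R$, and the same argument applies from $x'$ unless $t\in T(x')$. An exceptional edge thus has both ends in $R$ and its direction in $T(x)\cap T(x')$. Each node meets at most $(L-1)(q-1)$ such edges.

*Proof of (ii).* Write $\partial_\xi$ for the formal derivative in direction $\xi\in\Gamma$. We first show that $\partial_w\Delta$ is a nonzero polynomial.

Give $x_j$ weight $j$. Every monomial of $\Delta$ has weight $L(L-1)$, so different partial derivatives of $\Delta$ have no monomial in common. It suffices to show that each is nonzero. The monomial $x_0x_2\cdots x_{2L-2}$ has coefficient $1$. Replacing $x_{2a}x_{2a+2}$ in it by $x_{2a+1}^2$ gives a monomial with coefficient $-1$. In each case only one permutation contributes, as one sees by working inwards from the two diagonal corners of the matrix. Since $q$ is odd, every partial derivative is nonzero.

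Next consider the polynomial

$$F_\xi(x)=\Delta(x)\,(\partial_\xi\Delta)(x+w)-\Delta(x+w)\,(\partial_\xi\Delta)(x).$$

It is linear in $\xi$ and has degree at most $2L-1$ in $x$. Euler's identity for the homogeneous polynomial $\Delta$ gives

$$\sum_jx_jF_{e_j}(x)=-\Delta(x)\,(\partial_w\Delta)(x+w),$$

which is a nonzero polynomial. The vectors $g(t)$ span $\Gamma$, so $F_{g(t)}$ is nonzero for some $t$. Fix this $t$. By the Schwartz–Zippel lemma, $F_{g(t)}$ vanishes on at most a fraction $(2L-1)/q$ of $\Gamma$.

Adding $\alpha g(t)$ changes a Hankel matrix by a matrix of rank at most one. So $\Delta(x+\alpha g(t))$ and $\Delta(x+w+\alpha g(t))$ are affine functions of $\alpha$, and they are linearly independent when $F_{g(t)}(x)\ne0$. Their product is then either of degree one, or quadratic with two distinct roots. In either case, the sum over $\alpha$ of $\chi$ of the product has absolute value at most 1. Averaging over the shifts $x\mapsto x+\alpha g(t)$ gives

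$$\Big|\sum_x\chi\big(\Delta(x)\Delta(x+w)\big)\Big|\le\frac Nq+\frac{(2L-1)N}q=\frac{2LN}q .$$

The summand equals $\phi(x)\phi(x+w)$ except at the zeros of $\Delta(x)\Delta(x+w)$. There are at most $2LN/q$ of these, again by Schwartz–Zippel. ∎

### B.4 Proof of Theorem 2 and Corollary 1

By the prime number theorem for arithmetic progressions, there is a prime $q\equiv1\pmod4$ with $n\le N=(1+o(1))n$. Choose a set $V\subseteq\Gamma$ of $n$ points that contains $\lfloor n/q^{2L-2}\rfloor=(1-o(1))q$ of the hyperplanes $\{x_0=\text{const}\}$. A node has exactly $q$ host neighbors in each such hyperplane other than its own. So every node has $(1-o(1))q^2$ host neighbors in $V$.

Restrict all matrices to $V$, which does not increase their norms. Since $q^2\ge2d$, we have $\rho=(1+o(1))d/q^2\le1$. Draw $G$ on $V$ by (3), and define $z_i$ by (4). We show that all the claims hold with probability tending to 1.

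We will use one elementary bound. If the rows of $\Theta$ take at most $K$ distinct values and its entries lie in $[-1,1]$, then

$$\|X\circ\Theta\|\le K\|X\| . \tag{11}$$

Indeed, $X\circ\Theta$ is a sum of at most $K$ matrices $D_kXD_k'$, where $D_k$ and $D_k'$ are diagonal contractions.

*Condition 3.* Let $M=\mathbb E[A\mid y]$. Given $y$, the variances in each row of $A$ sum to at most $\rho q^2=(1+o(1))d$. Lemma 7 gives $\|A-M\|\le3\sqrt d$.

By the invariance of $Q$, the block matrix of $(z_i,Q)$ is

$$\Theta_i(u,v)=Q\big(y(u),\ (\phi(u-i)\phi(v-i))*y(v)\big).$$

We have $U_i\subseteq i+R$. In the rows indexed by $U_i$, the matrices $M$ and $\rho H\circ\Theta_i$ therefore differ only on translates of the exceptional edges in Lemma 4(i), and there by at most $\rho$. Hence

$$\|S_i(M-\rho H\circ\Theta_i)\|\le L\rho q .$$

Moreover, $\rho H\circ\Theta_i-p\Theta_i=\rho(H-p_0J)\circ\Theta_i$ has norm at most $2KL\rho q$, by (11). With (1) we obtain, for all $i$,

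$$\|B_i-B_{E,i}\|\le\sqrt2\,\big(3\sqrt d+Cd/q\big).$$

This is at most $C\sqrt d$, because $\sqrt d\le q$. It is at most $5\sqrt d$ for large $n$ when $d=o(q^2)$.

*Condition 2.* Let $c_0=\min_{k,l}Q(k,l)/(2K)$. Fix a node $u$ and a label $k$, and condition on $y(u)$. For the host neighbors $v\in V$ of $u$, the events

$$\{uv\text{ is kept and }s(u,v)*y(v)=k\}$$

are independent, each of probability at least $2c_0\rho$. The number of kept edges at $u$ in a given direction is dominated by a $\mathrm{Binomial}(q,\rho)$ variable, whose mean is $o(d)$. Since $d\gg\log n$, Chernoff bounds give the following for all $u$, $k$ and $t$ simultaneously:

- $u$ has at least $c_0d$ neighbors $v$ with $s(u,v)*y(v)=k$;
- $u$ has at most $c_0d/(2L)$ neighbors in direction $t$.

In particular, all degrees are at least $c_0d$.

Consider walks of length $L-1$ from $i$ that never repeat a direction. At a step from $u$ to $v$, we have $\phi(v-i)=\phi(u-i)s(u,v)$, and so

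$$z_i(v)=\phi(u-i)*\big(s(u,v)*y(v)\big).$$

Each step thus has at least $c_0d/2$ choices leading to any prescribed community of $z_i$. By uniqueness of representations, the endpoint determines the steps up to their order. Each community therefore has at least $(c_0/2)^{L-1}m/(L-1)!$ members in $U_i$.

*Condition 1 and claim (ii).* For $i\ne j$, let

$$V^\pm=\{v\in V:\ \phi(v-i)\phi(v-j)=\pm1\}.$$

By Lemma 4(ii) and $N-n=o(n)$, both sets have size $(1/2+o(1))n$, uniformly in $i$ and $j$. For fixed $i$, the labels $z_i(v)$ are independent and uniform. By Hoeffding's inequality and a union bound over all pairs, each community of $z_i$ has $(1+o(1))n/(2K)$ members in each of $V^+$ and $V^-$. This gives the community sizes and completes (i).

We have $z_j=z_i$ on $V^+$ and $z_j=\iota(z_i)$ on $V^-$. So each of the $K_0$ communities of $z_i$ whose label is moved by $\iota$ is split evenly between two communities of $z_j$. The other communities coincide. This proves (ii).

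*Claim (iii).* Put

$$\Theta^\pm(u,v)=\tfrac12\big[Q(y(u),y(v))\pm Q(y(u),\iota(y(v)))\big].$$

Then $M=\rho H\circ\Theta^++\rho H^s\circ\Theta^-$. By Lemma 4 and (11),

$$\|A-p\Theta^+\|\le3\sqrt d+K\rho\,(2Lq+q^{3/2})=O\big(\sqrt d+d/\sqrt q\big)=o(d).$$

Column $v$ of $\Theta^+$ depends only on the orbit of $y(v)$ under $\iota$, and there are $K-K_0/2$ orbits. For $K=2$ we have $\Theta^+=\frac12(Q_{11}+Q_{12})J$. This proves Theorem 2.

For Corollary 1, take $\iota$ to exchange the two labels and apply Lemma 2(ii). Here $p\le\varepsilon^2$, because $np^3\le1$. ∎

### B.5 Proof of Theorem 3 and Corollary 2

(i) Fix any $X,Y\subseteq[n]$ of size at most $m$. The variable $1_X^\top(A-\mathbb EA)1_Y$ is a sum of independent centered terms bounded by 2, with total variance at most $2pm^2$. For large $n$ we have $\kappa\le1$. Since $pm=\varepsilon^{-2}$, Bernstein's inequality gives

$$\mathbb P\Big(\big|1_X^\top(A-\mathbb EA)1_Y\big|>\tfrac12\kappa pm^2\Big)\le2\exp(-\kappa^2pm^2/20)=2n^{-5m}.$$

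There are at most $(n+1)^{2m}$ pairs $(X,Y)$, so a union bound applies. Replacing $\mathbb EA$ by $p\Theta$ changes the sum by at most $pm$. This is at most $\frac12\kappa pm^2$, because $\kappa m\ge2$.

(ii) Fix $i,j\in\mathcal A$. By Lemma 5(i), each of $U_i$ and $U_j$ can be split into at most $C$ pieces of size at most $m$, on each of which both $z_i$ and $z_j$ are constant. For pieces $X\subseteq U_i$ and $Y\subseteq U_j$, the matrix $\Theta_i-\Theta_j$ takes a single value $\theta\in[-1,1]$ on $X\times Y$.

Apply Condition 4 for $i$ to $(X,Y)$ and for $j$ to $(Y,X)$. This gives $|\theta|\,|X|\,|Y|\le2\kappa m^2$. Since $\theta^2\le|\theta|$, summing over the pieces proves (2) with $\beta=C\kappa$. Lemma 3 completes the proof.

For Corollary 2, take $\kappa=10\varepsilon\sqrt{\log n}=o(1)$. Let $\mathcal A$ be the set of individuals who have a fit satisfying Conditions 1–4. The event $\{i\in\mathcal A\}$ is determined by $B_i$. By Lemma 1 and part (i), it has probability at least $1-\omega_i-o(1)$, uniformly in $i$.

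Markov's inequality gives $|\mathcal A|=(1-o(1))n$ with probability tending to 1. By part (ii), these fits have average pairwise distance $o(1)$. By Lemma 2(i), replacing them by other accepted fits changes each distance by $O(\varepsilon^2)$. ∎

### B.6 Concentration and perturbation inequalities

**Lemma 7** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1 in absolute value. Suppose that $\sum_v\mathbb EX_{uv}^2\le b^2$ for all $u$. There is a universal $c>0$ such that*

$$\mathbb P(\|X\|>2.9\,b+t)\le ne^{-ct^2}\qquad\text{for all }t\ge0 .$$

We apply it with $b^2=(1+o(1))d$ and $t=\sqrt d/20$.

**Lemma 8** (Davis–Kahan, in the form of Lei and Rinaldo, 2015, Lemma 5.1). *Let $B$ and $B'$ be symmetric matrices, with $B'$ of rank $r$. Let $W$ hold orthonormal eigenvectors for the $r$ eigenvalues of $B$ of largest magnitude. Some orthonormal basis $W_0$ of the range of $B'$ satisfies*

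$$\|W-W_0\|_F\le\frac{2\sqrt{2r}\,\|B-B'\|}{\sigma_r(B')} .$$
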